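# The curvature integral of the central path: a rank-sensitive upper bound and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible primal-dual pair of linear programs with an $m\times n$ constraint matrix $A$ of full row rank. Monteiro and Tsuchiya bounded the curvature integral of its central path by $O(n^{3.5}L)$, where $L=\log(2n\bar\chi_A^*)$ and $\bar\chi_A^*$ is a scale-invariant condition number. With $r=\min\{m,n-m\}$, we prove the bound
$$O\Big(\sqrt{nr}\,\big[\sqrt{nL\log n}+\min\{r,\sqrt n\}\,L+r\log n\big]\Big).$$
For $L\ge C\log^2n$ and $C\log(nL)\le r\le n/2$, where $C$ is an absolute constant, we construct programs that attain the first two terms up to logarithmic factors. Within that range, the worst-case curvature integral is thus determined up to a factor $O(\log n\log(nL))$ whenever $L\ge r/\sqrt n$. In particular, this holds whenever $r\le\sqrt n$.

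## 1 Introduction

This paper has two aims: i) to sharpen the bound of Monteiro and Tsuchiya [10] on the curvature integral of the central path; and ii) to show that the sharpened bound is nearly attained over a wide range of parameters.

We work with the linear programs
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$. The curvature integral is due to Sonnevend, Stoer and Zhao [14]. Zhao and Stoer [16] used it to bound the iteration count of a predictor-corrector method. Monteiro and Tsuchiya showed that it gives the asymptotic iteration count of the Mizuno–Todd–Ye method as the neighborhood shrinks. Using the crossover events of Vavasis and Ye [15], they also proved that the integral over the whole path is $O(n^{3.5}L)$ for all $b$ and $c$.

Later work has mainly concerned iteration counts. Dadush, Huiberts, Natura and Végh [4] related $\bar\chi_A^*$ to circuit ratios and obtained a method with $O(n^{2.5}L\log n)$ iterations. Allamigeon et al. [2] bounded iterations by the straight line complexity of the path; see also [7]. Together with circuit covers [5, 6], this approach leads to iteration bounds of order $n^{1.5}rL$. Our curvature bound never exceeds $O(nrL)$, and its term linear in $L$ has coefficient at most $n\sqrt r$.

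As for lower bounds, Mut and Terlaky gave programs with curvature integral $\Omega(n)$ [11]. They also gave programs on which a constant-factor reduction of the gap takes $n^{1/2-\epsilon}$ iterations [12]. The examples of Allamigeon et al. [1] need exponentially many iterations, with $L$ exponentially large. Our examples track $n$, $r$ and $L$ simultaneously.

The upper bound does not use crossover events or layered least squares steps. We bound the integral of the squared curvature over the curved part of the path, bound the length of that part, and apply the Cauchy–Schwarz inequality locally. The main tool is a quantity defined through circuits, which we call the height of a variable.

Several ideas are borrowed. Near-monotonicity of the path comes from [15]. The observation that a coordinate can stall only near the values of a basic optimal solution is in the spirit of [5]. Lemma 3.3 is a quantitative form of the transitivity of matroid connectivity, as is the triangle inequality for circuit ratios in [4]. The examples use the folding construction of Ben-Tal and Nemirovski [3] (see also [9]), and they weight the barrier by repetition, as in [8].

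Section 2 states the main results. Section 3 develops the basic tools, and Sect. 4 estimates the length of the curved part. The upper bounds are proved in Sect. 5 and the lower bound in Sect. 6. Section 7 describes what remains open.

We write $e$ for the all-ones vector, $e_j$ for a unit vector and $A_j$ for a column of $A$. Products, quotients, logarithms and inequalities of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean, and $|S|$ denotes cardinality or Lebesgue measure. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 The curvature integral and the main results

This section fixes the assumptions and states three theorems. We assume throughout:

**A.1** Both programs in (1) have strictly feasible solutions.

**A.2** $A$ has rank $m$, and $1\le m<n$.

For $\nu>0$, let $(x(\nu),s(\nu))$ be the strictly feasible pair with $xs=\nu e$. The curvature and the total curvature integral are
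$$\kappa(\nu)=\|\nu\,\dot x(\nu)\dot s(\nu)\|^{1/2},\qquad I=\int_0^\infty\frac{\kappa(\nu)}{\nu}\,d\nu .$$
With $D$ ranging over the positive diagonal matrices, let
$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*=\inf_D\bar\chi_{AD}.$$
We put
$$W=\operatorname{Ker}A,\qquad r=\min\{m,n-m\},\qquad \lambda=\log(2n),\qquad L=\log(2n\bar\chi_A^*).$$
Thus $L\ge\lambda>1$, and $L$ has the same order as $\log(\bar\chi_A^*+n)$.

**Proposition 2.1** ([10, Proposition 2.3]) *The number $\bar\chi_A$ is the maximum of $\|G^{-1}A\|$ over the nonsingular $m\times m$ submatrices $G$ of $A$. It depends only on $W$, and it is unchanged when $W$ is replaced by $W^\perp$.*

A *circuit* of a subspace is a nonzero vector in it with minimal support. Let $\varrho$ be the largest ratio $|g_i/g_j|$ between nonzero entries of a circuit of $W$. These ratios are the absolute values of the nonzero entries of the matrices $G^{-1}A$. Hence
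$$\varrho\le\bar\chi_A\le n\varrho,\tag{2}$$
and the same holds for the circuits of $W^\perp$.

**Theorem 2.2** *Under A.1 and A.2,*
$$I=O\Big(\sqrt{nr}\,\big[\sqrt{nL\lambda}+\min\{r,\sqrt n\}\,L+r\lambda\big]\Big).$$

The next theorem bounds the logarithmic length of the curved part of the path. For a fixed threshold, Theorem 2.5 of [10] gives total length $O(n^3L)$.

**Theorem 2.3** *Under A.1 and A.2, for every $\epsilon\in(0,1]$,*
$$\big|\{\log\nu:\kappa(\nu)\ge\epsilon\}\big|=O\big((n+r^2)\log(2n/\epsilon)+\min\{n,r^2\}L\big).$$

In the third theorem, $n$, $r$ and $L$ are prescribed upper limits on the parameters of the instance.

**Theorem 2.4** *There is an absolute constant $C$ with the following property. Let $n,r$ be positive integers and $L$ a real number with $L\ge C\log^2n$ and $C\log(nL)\le r\le n/2$. Then some pair (1) satisfying A.1 and A.2 has at most $n$ columns, at most $r$ rows, $\log(2n\bar\chi_A)\le L$, and*
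$$I=\Omega\left(\frac{\sqrt{nr}\,\big[\sqrt{nL}+\min\{r,\sqrt n\}\,L\big]}{\log(nL)}\right).$$

The bound of Theorem 2.2 increases with $n$, $r$ and $L$. Under the hypotheses of Theorem 2.4, the worst case of $I$ is therefore as follows, up to a factor $O(\log n\log(nL))$.

| Range | Worst case of $I$ |
|---|---|
| $r\le\sqrt n$ and $L\le n/r^2$ | $n\sqrt{rL}$ |
| $r\le\sqrt n$ and $L\ge n/r^2$ | $\sqrt n\,r^{3/2}L$ |
| $r\ge\sqrt n$ and $L\ge r/\sqrt n$ | $n\sqrt r\,L$ |

Neither $\kappa$ nor $\bar\chi^*_A$ changes when the columns are rescaled, or when the roles of $(x,W)$ and $(s,W^\perp)$ are exchanged. In Sects. 3–5 we may thus assume that
$$m=r,\qquad \log\bar\chi_A\le L.$$

## 3 Basic tools

We collect some elementary facts, introduce heights, and bound the integral of $\kappa^2$ over the set where $\kappa\ge1$.

### 3.1 Elementary estimates

From now on the path is parametrized by the *time* $t=\log\nu$, so that $I=\int\kappa\,dt$. Let $X=\operatorname{Diag}(x)$, $\xi=\log x$ and $p=d\xi/dt$. Let $P$ and $Q$ be the orthogonal projections onto the complementary subspaces $X^{-1}W$ and $XW^\perp$. We have $p\in X^{-1}W$ and $e-p=d\log s/dt\in XW^\perp$. Consequently
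$$p=Pe,\qquad p^T(e-p)=0,\qquad \kappa^2=\|p(e-p)\|.\tag{3}$$

Fix an optimal pair $(x^*,s^*)$ with $x^*$ basic. The supports $B$ of $x^*$ and $N$ of $s^*$ are disjoint, and $|B|\le r$. Define
$$\beta_k=\log x_k^*\ \ (k\in B),\qquad \theta_l=\log s_l^*\ \ (l\in N),\qquad \alpha=x^*/x,\qquad \gamma=s^*/s.$$

**Lemma 3.1** *The following statements hold:*

*i) if $t'\le t$, then $x(t')\le2n\,x(t)$ and $s(t')\le2n\,s(t)$;*

*ii) $0\le\alpha,\gamma\le ne$, $\ e-p=Q\alpha$ and $p=P\gamma$.*

*Proof* Every feasible pair $(x',s')$ satisfies $(x-x')^T(s-s')=0$, that is,
$$e^T(x'/x)+e^T(s'/s)=n+x'^Ts'/\nu .$$
This gives i) and the inequalities in ii). The equations follow from $e-\alpha\in X^{-1}W$ and $e-\gamma\in XW^\perp$. ∎

### 3.2 Heights

For a positive vector $z$, define the *height* of the index $i$ by
$$H_i(z)=\max\Big(\{z_i\}\cup\{\|g\|_\infty:\ g\text{ is a circuit of }W,\ |g|\le z,\ g_i\ne0\}\Big).$$
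This function is nondecreasing and positively homogeneous in $z$. By (2), $z_i\le H_i(z)\le\bar\chi_Az_i$.

**Lemma 3.2** *The orthogonal projection $v$ of $e_j$ onto a subspace $V\subseteq\mathbb R^n$ is a sum of at most $n$ circuits $f$ of $V$, each with $f_j>0$ and $\|f\|_\infty\le1$.*

*Proof* Every vector of $V$ is a sum of at most $n$ circuits that conform to it in sign [13]. For such a decomposition of $v$ we have $|f|\le|v|\le e$ and $f_j=v^Tf>0$. ∎

In the next two lemmas, $P$ and $Q$ are formed with $z$ in place of $x$. The first lemma holds for any subspace $W$.

**Lemma 3.3** *For all $i$ and $j$ we have $H_j(z)\ge n^{-2}|P_{ij}|\,H_i(z)$.*

*Proof* Assume $P_{ij}\ne0$, and let $\tilde W=\{g/z:g\in W\}$. If $H_i=z_i$, it suffices to note that Lemma 3.2 gives a circuit $f$ of $\tilde W$ with $f_j\ne0$, $\|f\|_\infty\le1$ and $|f_i|\ge|P_{ij}|/n$.

Otherwise there are a circuit $g$ of $\tilde W$ and an index $o$ with $\|g\|_\infty\le1$, $g_i\ne0$ and $z_o|g_o|=H_i$. Let $U$ be the support of $g$. If $j\in U$, then $H_j\ge H_i$, so suppose $j\notin U$.

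Let $V$ be the image of $\tilde W$ under deletion of the coordinates in $U$. The vectors of $\tilde W$ supported in $U$ are the multiples of $g$. Hence each $f\in V$ has a unique extension $\hat f\in\tilde W$ with $\hat f_o=0$, and $\hat f$ depends linearly on $f$.

Let $v$ be the projection of $e_j$ onto $V$. The vector $e_j-v$, padded with zeros, is orthogonal to $\tilde W$. Listing the coordinates in $U$ last, we get
$$Pe_j=P(v,0)=\hat v-P(0,\hat v_U).$$
Thus $(Pe_j)_U=Q_{UU}\hat v_U$, and so $\|\hat v_U\|\ge|P_{ij}|$. By Lemma 3.2, some circuit $f$ of $V$ has
$$f_j\ne0,\qquad \|f\|_\infty\le1,\qquad \|\hat f_U\|_\infty\ge n^{-3/2}|P_{ij}|.$$

Choose $\mu$ of least absolute value such that $g'=g+\mu\hat f$ vanishes at some index of $U$. Then $0<|\mu|\le n^{3/2}/|P_{ij}|$ and $|g'_U|\le2|g_U|$. It follows that $\|g'\|_\infty\le n^2/|P_{ij}|$, $g'_j\ne0$ and $g'_o=g_o$.

The vectors of $\tilde W$ supported in $U\cup\operatorname{supp}f$ form the plane spanned by $g$ and $\hat f$. Those that vanish at the chosen index form a line. Therefore $g'$ is a circuit, and rescaling it proves the inequality. ∎

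**Lemma 3.4** *If $A_j$ lies in the span of the columns $A_i$, $i\in Z$, where $Z\neq\emptyset$, then*
$$H_j(z)\ge(2n)^{-3}\sqrt{Q_{jj}}\,\min_{i\in Z}H_i(z).$$

*Proof* Let $h$ be the minimum on the right. We may assume that $Q_{jj}>0$ and $H_j<h$, and we may enlarge $Z$ to $\{i:H_i\ge h\}$. Every circuit with $|g|\le z$ and $\|g\|_\infty\ge h$ is then supported in $Z$.

Let $\rho=\min\{\|u/z_Z\|:A_Zu=A_j\}$. Since $P_{jj}$ is the maximum of $f_j^2/\|f\|^2$ over $\tilde W$, we have $P_{jj}\ge1/(1+z_j^2\rho^2)$. Hence $Q_{jj}\le z_j^2\rho^2$.

Now delete all columns outside $Z\cup\{j\}$, and replace $z_j$ by $z_j'=1/\rho\le z_j/\sqrt{Q_{jj}}$. Denote the new quantities by primes. We still have $H_i'\ge h$ for $i\in Z$. Moreover $P'_{jj}=1/2$, so $\sum_{i\in Z}(P'_{ij})^2=1/4$. Lemma 3.3 gives $H_j'\ge h/(2n^{5/2})$. Finally, monotonicity and homogeneity give $H_j'\le H_j/\sqrt{Q_{jj}}$. ∎

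Along the path we write $\zeta_i(t)=\log H_i(x(t))$. The preceding results give
$$0\le\zeta_i-\xi_i\le L,\qquad |P_{ij}|,\,|Q_{ij}|\le n^2\exp(-|\zeta_i-\zeta_j|).\tag{4}$$
By Lemma 3.1(i), both $f=\xi_i$ and $f=\zeta_i$ satisfy
$$-\lambda\le f(t)-f(t')\le t-t'+\lambda\qquad(t'\le t).\tag{5}$$

### 3.3 The squared curvature

Let $d_i=\min\{p_i,1-p_i\}$, so that
$$p_i(1-p_i)=d_i-d_i^2.\tag{6}$$
Define $\pi(u)=\min\{1,\sum_{k\in B}\exp(5L-|u-\beta_k|)\}$ for $u\in\mathbb R$. Then $\int\pi\le\int\sqrt\pi=O(rL)$.

Lemma 3.1(ii) gives $|1-p_i|\le\sum_k\alpha_k|Q_{ik}|$ and $\alpha_k\le n^2\exp(-|\xi_k-\beta_k|)$. Combining these with (4), we obtain
$$|1-p_i|\le\pi(\xi_i)/2\quad\text{whenever }\pi(\xi_i)<1.\tag{7}$$

**Lemma 3.5** *We have $\int_{\{\kappa\ge1\}}\kappa^2\,dt=O(nrL)$.*

*Proof* The inequality $d_i\le\pi(\xi_i)p_i$ is trivial when $\pi(\xi_i)=1$, and it follows from (7) otherwise. By (3) and (6),
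$$\|d\|^2=\sum_id_i\le\sum_i\pi(\xi_i)\frac{d\xi_i}{dt}.$$
Hence $\int\|d\|^2dt\le n\int\pi=O(nrL)$. Also $\kappa^2\le\|d\|+\|d\|^2\le\frac12+\frac32\|d\|^2$, so $\kappa^2\le3\|d\|^2$ when $\kappa\ge1$. ∎

## 4 Technical results

We show that the path bends only when an index of $B$ and an index of $N$ have nearly equal heights. We then bound the duration of such events in two ways.

Fix $\ell\ge\lambda$, and put $\delta=\exp(-\ell)$ and $w=2L+23\ell$. Call $i$ *active* at time $t$ if $|p_i(1-p_i)|\ge\delta^2$. For $k\in B$ and $l\in N$, let $C_{kl}$ be the set of times at which
$$|\xi_k-\beta_k|\le5\ell,\qquad |t-\xi_l-\theta_l|\le5\ell,\qquad |\zeta_k-\zeta_l|\le10\ell,\qquad Q_{ll}\ge\delta^{12}.\tag{8}$$
By (4), at such times we also have
$$|\xi_l-\beta_k|\le L+15\ell.\tag{9}$$

**Lemma 4.1** *If $i$ is active at time $t$, then $t\in C_{kl}$ for some $k,l$ with $|\zeta_i-\zeta_k|\le10\ell$.*

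*Proof* By Lemma 3.1(ii), some pair $(k,l)$ satisfies $\alpha_k\gamma_l|Q_{ik}P_{il}|\ge\delta^4$. Therefore $\delta^5\le\alpha_k,\gamma_l\le n$ and $|Q_{ik}P_{il}|\ge\delta^6$. The first two conditions in (8) follow, and (4) gives $|\zeta_i-\zeta_k|+|\zeta_i-\zeta_l|\le10\ell$. For the last condition, use $Q_{ll}\ge Q_{il}^2=P_{il}^2$ if $i\ne l$, and $Q_{ll}\ge Q_{lk}^2$ if $i=l$. ∎

Let $\bar t_l=\sup\{t:\log s_l(t)\le\theta_l+5\ell\}$, which may be infinite. Every $t\in C_{kl}$ satisfies $t\le\bar t_l$. For $t\le\bar t_l$, Lemma 3.1 gives
$$\theta_l-\ell\le t-\xi_l(t)\le\theta_l+6\ell.\tag{10}$$

**Lemma 4.2** *We have $\big|\bigcup_{k,l}C_{kl}\big|=O(n\ell+r^2w)$.*

*Proof* Discard the intervals $[\bar t_l-15\ell,\bar t_l]$ for which $\bar t_l$ is finite. Their total length is $O(n\ell)$.

Fix $k$. Let $z(t)$ be obtained from $\sup_{t'\le t}x(t')$ by truncating each coordinate to the interval $[\exp(\beta_k-w),\exp(\beta_k+w)]$. The matrix $M(t)=A\operatorname{Diag}(z(t))^2A^T$ is nondecreasing in the semidefinite order. The function $\Psi=\log\det M$ increases by at most $4rw$ in total.

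Take a remaining time $t\in C_{kl}$, and put $h=x_lX^{-1}Qe_l/Q_{ll}$, evaluated at $t$. Then $h=A^Ty$ for some $y$, and
$$h_l=1,\qquad \|Xh\|^2=x_l^2/Q_{ll}\le\delta^{-12}x_l^2 .$$
By Lemma 3.2, $h$ is a sum of circuits of $W^\perp$ with positive $l$th entries. Hence $\|h\|_\infty\le\exp(L)$ by (2).

By Lemma 3.1(i) and (9), $z_j(t)\le\max\{2nx_j,\exp(-L)x_l\}$ for all $j$. It follows that
$$y^TM(t)y\le(\delta^{-14}+n)x_l^2\le\delta^{-15}x_l^2 .$$
On the other hand, (9) and (10) give $z_l(t+15\ell)\ge\delta^{-8}x_l$, so that $y^TM(t+15\ell)y\ge\delta^{-16}x_l^2$. Since $M$ is nondecreasing, we conclude that
$$\Psi(t+15\ell)-\Psi(t)\ge\ell .$$
The left side is nonnegative for all $t$, and its integral over $\mathbb R$ is at most $15\ell\cdot4rw$. The remaining times for this $k$ thus have measure at most $60rw$. Now sum over $k\in B$. ∎

The second estimate uses heights. Let $\bar\zeta_i(t)=\sup_{t'\le t}\zeta_i(t')$. Define $\phi_k$ by truncating $\bar\zeta_k$ to $[\beta_k-w,\beta_k+w]$. Define $\psi_l$ by truncating $\sup_{t'\le t}(t'-\zeta_l(t'))$ to $[\theta_l-w,\theta_l+w]$. These functions are continuous and nondecreasing. By (4), (5), (8) and (10),
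$$0\le\phi_k-\zeta_k\le\ell\ \text{ on }C_{kl},\qquad 0\le\psi_l-(t-\zeta_l)\le\ell\ \text{ for }t\le\bar t_l.\tag{11}$$

**Lemma 4.3** *There is a set $\mathcal X$ of measure $O(nw)$ such that*
$$|C_{kl}\setminus\mathcal X|=O(\ell)\ \text{ for all }k,l,\qquad \Big|\bigcup_lC_{kl}\setminus\mathcal X\Big|=O(r\ell)\ \text{ for all }k.$$

*Proof* The nondecreasing function $F=\sum_k\phi_k+\sum_l\psi_l$ increases by at most $2nw$ in total. Let $\mathcal X$ consist of the intervals $[\bar t_l-3w,\bar t_l]$ with $\bar t_l$ finite, together with all $t$ such that $F(t)-F(t')>(t-t')/2$ for some $t'<t$. The weak-type Hardy–Littlewood maximal inequality, applied to the measure $dF$, gives $|\mathcal X|=O(nw)$.

Suppose that $t'\in C_{kl'}\setminus\mathcal X$, $t\in C_{kl}\setminus\mathcal X$ and $t-t'\ge63\ell$. We claim that
$$\zeta_{l'}(t)>\zeta_l(t)+9\ell.\tag{12}$$
By (8), it suffices to show that $\zeta_{l'}(t)-\zeta_k(t)>19\ell$. Note that $t'+3w\le\bar t_{l'}$.

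If $t-t'\le3w$, then (8) and (11) give
$$\zeta_{l'}(t)-\zeta_k(t)\ge-12\ell+(t-t')-\big(F(t)-F(t')\big)\ge-12\ell+\tfrac12(t-t')>19\ell .$$
If $t-t'>3w$, then (5), (10) and (9) give
$$\zeta_{l'}(t)\ge\xi_{l'}(t'+3w)-\ell\ge\xi_{l'}(t')+3w-8\ell\ge\beta_k+5L+46\ell,$$
whereas $\zeta_k(t)\le\beta_k+L+5\ell$. This proves (12).

The case $l=l'$ of (12) is impossible, which gives the first estimate. For the second, take times $t_1<t_2<\cdots$ with $t_j\in C_{kl_j}\setminus\mathcal X$ and with gaps of at least $63\ell$. At time $t_j$ we have $Q_{l_jl_j}\ge\delta^{12}$, and in particular $A_{l_j}\ne0$. By (12) and Lemma 3.4, $A_{l_j}$ is not in the span of $A_{l_1},\dots,A_{l_{j-1}}$. Such a sequence therefore has at most $r$ terms. Hence $r$ intervals of length $126\ell$ cover $\bigcup_lC_{kl}\setminus\mathcal X$. ∎

## 5 Proof of the upper bounds

We first prove Theorem 2.3. One application of the Cauchy–Schwarz inequality then gives Theorem 2.2, except when $r$ is large and $L$ is small. That case requires a local form of Lemma 3.5.

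*Proof of Theorem 2.3* Take $\ell=\log(2n/\epsilon)$. If $\kappa\ge\epsilon$, then $|p_i(1-p_i)|\ge\epsilon^2/\sqrt n\ge\delta^2$ for some $i$. By Lemmas 4.1–4.3, the set of such times has measure $O(\min\{n\ell+r^2w,\ nw+r^2\ell\})$. ∎

**Lemma 5.1** *Let $T=(n+r^2)\lambda+\min\{n,r^2\}L$. Then*
$$\int\min\{\kappa,1\}\,dt=O(T),\qquad I=O(\sqrt{nrLT})=O(nrL).$$

*Proof* Integrating Theorem 2.3 over $\epsilon\in(0,1]$ gives the first estimate. Theorem 2.3, Lemma 3.5 and the Cauchy–Schwarz inequality give $\int_{\{\kappa\ge1\}}\kappa\,dt=O(\sqrt{nrLT})$. Finally, $T=O(nrL)$. ∎

Lemma 5.1 implies Theorem 2.2 when $r^2\le n$, and also when $L\ge r\lambda$. For the rest of this section we assume $r^2>n$ and $L<r\lambda$. We take $\ell=\lambda$, so that $\delta=1/(2n)$ and $w\le25L$. Put $q=\lceil L/\lambda\rceil\le r$.

### 5.1 Separating the variables

Define the nondecreasing integer-valued functions
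$$\hat\zeta_i=\lfloor\bar\zeta_i/(25\lambda)\rfloor,\qquad \hat\phi_k=\lfloor\phi_k/(25\lambda)\rfloor .$$
We refer to integers as *sites*. At a given time, an index $k\in B$ *covers* the sites $\hat\phi_k-1$, $\hat\phi_k$ and $\hat\phi_k+1$. A site that is not covered is *free*.

**Lemma 5.2** *The following statements hold at every time:*

*i) if $\hat\zeta_i$ is free, then $|1-p_i|\le\delta^{19}$;*

*ii) if $\sigma<\sigma'$ are free and $V=\{i:\sigma\le\hat\zeta_i<\sigma'\}$, then $\big|\sum_{i\in V}p_i(1-p_i)\big|\le\delta^{18}$.*

*Proof* We first show that $\alpha_k|Q_{ik}|\le\delta^{20}$ when $k$ does not cover $\hat\zeta_i$. This is clear if $\alpha_k<\delta^{20}$. Otherwise $|\xi_k-\beta_k|\le20\lambda$, so $\phi_k=\bar\zeta_k$. Then $|\zeta_i-\zeta_k|\ge24\lambda$, and the bound follows from (4). Summing over $k$ gives i).

The sum in ii) equals $\sum_k\alpha_k\sum_{i\in V}Q_{ik}p_i$. The three sites covered by $k$ lie all inside or all outside $[\sigma,\sigma')$. If they lie inside, the identity $Qp=0$ lets us replace $V$ by its complement, at the cost of a sign. In either case only indices whose sites are not covered by $k$ remain. The total is thus at most $r\delta^{20}\|p\|_1\le\delta^{18}$. ∎

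Each $\hat\phi_k$ makes at most $2q$ unit steps. The sites that $k$ ever covers therefore form an interval of at most $5q$ integers. Partition the sites into consecutive *cells* of $5q$ sites, indexed by $u\in\mathbb Z$. Let $h_u$ be the number of indices $k$ that ever cover a site of cell $u$, so that $\sum_uh_u\le2r$. Call the cell *sparse* if $h_u\le q$. At most $2r/q$ cells are not sparse.

**Lemma 5.3** *In each sparse cell $u$ one can choose a free site $\sigma_u(t)$ that changes at most $h_u$ times as $t$ runs through $\mathbb R$.*

*Proof* At any time the cell has at least $2q$ free sites. Choose the one that stays free longest, and repeat the choice when it becomes covered. A unit step of some $\hat\phi_k$ covers only one new site. Each change therefore uses at least $2q$ of the at most $2qh_u$ available steps. ∎

Let $u<u'$ be consecutive sparse cells. The *strip* $u$ consists of the cells $u,\dots,u'$, and we put
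$$V_u(t)=\{i:\sigma_u(t)\le\hat\zeta_i(t)<\sigma_{u'}(t)\}.$$
At each time these sets partition the indices. Let $K_u$ be the set of $k\in B$ that ever cover a site of the strip. Each $k$ belongs to at most four of the sets $K_u$.

If $i\in V_u(t)$ is active, then the index $k$ of Lemma 4.1 covers $\hat\zeta_i$, so $k\in K_u$. We may therefore ignore the strips with $K_u=\emptyset$. Call a remaining strip *narrow* if $u'=u+1$, and *wide* otherwise. There are $O(r/q)$ wide strips, and together they have $O(r)$ sites.

A narrow strip has $|K_u|\le2q$. Let $\omega_u$ be $25\lambda$ times its lowest site. Then
$$|\zeta_i(t)-\omega_u|=O(L)\qquad\text{for }i\in V_u(t).\tag{13}$$
Split the narrow strips, in their natural order, into $O(r/q)$ *groups*. We do this so that each group has $\sum_u|K_u|\le4q$ and no wide strip lies between two members of a group.

If $i\in V_u(t)$ is active and $u$ is narrow, then the index $l$ of Lemma 4.1 satisfies $|t-\omega_u-\theta_l|\le C_1L$ for an absolute constant $C_1$. For $j\in\mathbb Z$, give the interval $[jL,(j+1)L)$ the weight
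$$\mu_j=\min\big\{q,\ |\{l\in N:\theta_l\text{ is within }C_1L\text{ of the interval}\}|\big\}.$$
The weights sum to $O(n)$. Merging consecutive intervals, we partition $\mathbb R$ into $O(r/q)$ *bands*, each of weight at most $2nq/r$.

A group $\mathcal G$ and a band $Y$ define a *region* $R$, by which we mean the time-dependent index set
$$R(t)=\bigcup\{V_u(t):u\in\mathcal G,\ t-\omega_u\in Y\}.$$
One further region $R_0$ is the union of the sets $V_u(t)$ over the wide strips. We attach the following numbers to a region.

- $T_R$ is the measure of the times $t\notin\mathcal X$ at which $R(t)$ contains an active index.
- $n_R$ is the number of indices that ever belong to $R(t)$.
- $E_R=\int\sum_{i\in R(t)}d_i^2\,dt$.
- For $R\ne R_0$, $S_R$ is the number of steps that the functions $\hat\phi_k$, $k\in\bigcup_{u\in\mathcal G}K_u$, make at times $t$ with $\operatorname{dist}(t-\beta_k,Y)\le C_2L$. Here $C_2$ is a sufficiently large absolute constant.

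### 5.2 Estimates for the regions

**Lemma 5.4** *We have $\sum_RT_R=O(r^2\lambda)$. For the regions other than $R_0$,*
$$T_R=O(\lambda q^2n/r),\qquad \sum_Rn_R=O(nr/q),\qquad \sum_RS_R=O(rq).$$

*Proof* By Lemma 4.3, the times outside $\mathcal X$ at which $V_u$ contains an active index have measure $O(|K_u|r\lambda)$. Summing over $u$ gives the first estimate.

For a narrow strip, consider those of these times with $t-\omega_u\in[jL,(j+1)L)$. Their measure is at most $L\le q\lambda$, and each pair $(k,l)$ contributes $O(\lambda)$. It is therefore $O(\lambda|K_u|\mu_j)$. Summing over a group and a band gives the second estimate.

Number the groups and the bands in increasing order, and follow a fixed index $i$ through time. Its group number never falls more than one below an earlier value, since $\hat\zeta_i$ is nondecreasing. Its band number never falls more than $O(1)$ below an earlier value, by (5), (13) and the fact that bands have length at least $L$. Hence $i$ visits $O(1)$ regions for each value of the sum of the two numbers, and $O(r/q)$ regions in all. This gives the third estimate.

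Finally, there are at most $2rq$ steps, and each is counted in $O(1)$ regions. ∎

**Lemma 5.5** *We have $E_{R_0}=O(nr\lambda)$, and $E_R=O(\lambda n_R(q+S_R))$ for $R\ne R_0$.*

*Proof* We restrict time to a bounded interval and obtain bounds independent of it. By Lemma 5.2(ii) and (3),
$$\Big|\sum_{i\in R(t)}p_i(1-p_i)\Big|\le\min\{n\delta^{18},\sqrt n\,\kappa^2\}\le\delta^8\kappa .$$
The right side has integral $O(1)$, by Lemma 5.1 and $L<r\lambda$. In view of (6), it suffices to bound $\int_{\{t:\,i\in R(t)\}}d_i\,dt$ for each $i$ that visits $R$. We need the bound $O(r\lambda)$ for $R_0$, and $O(\lambda(q+S_R))$ otherwise.

Consider first a wide strip with $a$ sites, so that $a\ge q$. By Lemma 5.3, the times at which $i\in V_u(t)$ form $O(q)$ intervals. From the first of these to the last, $\xi_i$ increases by $O(a\lambda+L)$. In each gap between them it decreases by at most $\lambda$. Since $d_i\le p_i$, the integral of $d_i$ over these intervals is at most $O(a\lambda)$. Summing over the wide strips gives $O(r\lambda)$.

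Now let $R$ be given by $\mathcal G$ and $Y$. Let $\mathcal J$ be the smallest interval containing all times with $i\in R(t)$. Throughout $\mathcal J$, the site $\hat\zeta_i$ lies between the extreme cells of the group. It can therefore be covered only by the at most $4q$ indices in $\bigcup_{u\in\mathcal G}K_u$.

By (5) and (13), $t-\zeta_i(t)$ stays within $O(L)$ of $Y$ on $\mathcal J$. If $k$ covers $\hat\zeta_i$, then $|\zeta_i-\beta_k|=O(L)$. So at such a time $t\in\mathcal J$ we have $\operatorname{dist}(t-\beta_k,Y)\le C_2L$.

For a fixed $k$ and a fixed value of $\hat\phi_k$, the times at which $k$ covers $\hat\zeta_i$ form an interval. At most $4q+S_R$ of these intervals meet $\mathcal J$. Cut $\mathcal J$ at their endpoints. For each strip $u\in\mathcal G$, cut also where $\sigma_u$ or $\sigma_{u+1}$ changes and where $t-\omega_u$ enters or leaves $Y$. This produces $O(q+S_R)$ pieces.

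Write $o=\zeta_i-\xi_i$, and let $\Delta$ denote the increment over a piece. There are two kinds of pieces.

*a) The site $\hat\zeta_i$ is covered by a fixed $k$, with $\hat\phi_k$ constant.* The separating sites of the group are constant and free, so membership of $i$ in $R(t)$ does not change on the piece. Also $|\Delta\zeta_i|=O(\lambda)$ and $\Delta\xi_i\ge-\lambda$. Hence
$$\Delta o\le O(\lambda),\qquad \int d_i\,dt\le\Delta\xi_i\le O(\lambda)-\Delta o .$$

*b) The site $\hat\zeta_i$ is free throughout.* Lemma 5.2(i) and (7) give $p_i\ge1/2$ and
$$|1-p_i|\le\min\{\delta^{19},\pi(\xi_i)\}\le2\delta^9\sqrt{\pi(\xi_i)}\,p_i .$$
Thus $\int|d_i|\,dt=\int|1-p_i|\,dt=O(\delta^9rL)=O(1)$. In particular $\Delta\xi_i\ge\Delta t-O(1)$, and (5) gives $\Delta o\le O(\lambda)$.

So for some absolute constant $C_3$, the quantity $C_3\lambda-\Delta o$ is nonnegative on every piece and bounds the contribution of that piece. We sum it over all pieces. The increments of $o$ telescope, and $0\le o\le L\le q\lambda$. The total is $O(\lambda(q+S_R))$. ∎

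*Proof of Theorem 2.2* In the remaining case it suffices to show that $I=O(n\sqrt r\,L+\sqrt n\,r^{3/2}\lambda)$. The integral of $\min\{\kappa,1\}$ is within this bound by Lemma 5.1. By Lemmas 3.5 and 4.3,
$$\int_{\mathcal X\cap\{\kappa\ge1\}}\kappa\,dt=O\big(\sqrt{nL\cdot nrL}\big)=O(n\sqrt r\,L).$$

The inactive indices contribute at most $n\delta^4\le1/2$ to $\kappa^4$. When $\kappa\ge1$, relation (6) therefore gives $\kappa^2=O(\sum_{i\text{ active}}d_i^2)$. Every active index lies in a region, so the Cauchy–Schwarz inequality yields
$$\int_{\{\kappa\ge1\}\setminus\mathcal X}\kappa\,dt=O\Big(\sum_R\sqrt{T_RE_R}\Big).$$

We now apply Lemmas 5.4 and 5.5. The region $R_0$ contributes $O(\sqrt{r^2\lambda\cdot nr\lambda})=O(\sqrt n\,r^{3/2}\lambda)$. Up to a constant factor, the other regions contribute at most the sum of
$$\sum_R\sqrt{T_R\,\lambda q\,n_R}\le\Big(\lambda q\sum_RT_R\sum_Rn_R\Big)^{1/2}=O(\sqrt n\,r^{3/2}\lambda)$$
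and
$$\sum_R\sqrt{T_R\,\lambda\,n_RS_R}=O\big(\lambda q\sqrt{n/r}\big)\Big(\sum_Rn_R\sum_RS_R\Big)^{1/2}=O(\lambda q\,n\sqrt r).$$
Since $\lambda q\le2L$, the theorem follows. ∎

## 6 Proof of the lower bound

We build a gadget that produces curvature whenever the ratio of its two inputs changes. We then drive it in two ways, one for each term in Theorem 2.4. Of the notation of Sects. 3–5, only $t$ and $p$ remain in force.

All feasible sets below are bounded, so the dual is strictly feasible for every cost vector. Each equation introduces a new variable, so A.2 holds.

### 6.1 Two general facts

If $p_i<0$, then $p_i^2\le|p_i(1-p_i)|\le\kappa^2$. Hence $dx_i/dt\ge-\kappa x_i$ for all $i$. Let $f$ be an affine function that is nonnegative on the feasible set. By Farkas' lemma, it agrees there with a nonnegative combination of $1,x_1,x_2,\dots$. Therefore
$$f(x(t'))\le f(x(t))\exp\int_{t'}^t\kappa\qquad(t'\le t).\tag{14}$$

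Next, fix indices $i_1,\dots,i_S$, and let $F_j$ be the face on which $x_{i_1}=\dots=x_{i_j}=0$, for $0\le j\le S$. We say that these variables are *removed* in this order. Assume that each $F_j$ contains a point whose other coordinates are all positive. Its analytic center $z^j$ is the maximizer of $\sum\log x_i$ over $F_j$, the sum running over those coordinates. For each $x\in F_j$, the sum of $x_i/z_i^j$ over those coordinates equals their number. In particular,
$$z^j\ge x/n\qquad(x\in F_j).\tag{15}$$

**Lemma 6.1** *There are a cost vector supported on $\{i_1,\dots,i_S\}$ and times $t_0>\dots>t_S$ such that each $x(t_j)$ is as close to $z^j$ as we wish.*

*Proof* Take $c=\sum_jK^{-2j}e_{i_j}$ and $\nu_j=K^{-2j-1}$, and let $K\to\infty$. The entries of $c/\nu_j$ are at least $K$ at $i_1,\dots,i_j$, and at most $1/K$ elsewhere. At the central point $x$ for $\nu_j$, the vector $c/\nu_j-x^{-1}$ is orthogonal to $W$. For large $K$ this gives
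$$c^Tx/\nu_j+e^T(z^j/x)\le n+1 .$$
Every cluster point of $x$ thus lies in $F_j$ and is positive in the other coordinates. Passing to the limit in the orthogonality relation, for directions parallel to $F_j$, identifies it as $z^j$. ∎

### 6.2 The gadget

Let $R$ be a power of two, and let $\tau_1,\dots,\tau_J$ be the sequence
$$2^R,\ 2^{R/2},\ \dots,\ 2,\ \ 1+2^{-1},\ 1+2^{-2},\ \dots,\ 1+2^{-\lceil\log_2n\rceil}.$$
Then $\tau_{j-1}\le\tau_j^2$ and $J=O(\log(nR))$.

The gadget has inputs $u_0=u$ and $v_0=v$. Its own variables are $u_j,v_j,a_j,a_j'$ for $1\le j\le J$, together with $h_1,\dots,h_M$, where $M\le n$. They are nonnegative, have zero cost and are never removed. The equations are
$$u_{j-1}=v_j+a_j,\qquad \tau_jv_{j-1}=v_j+a_j',\qquad u_j=v_j+a_j+a_j',\qquad v_J=h_1+\dots+h_M.$$
Nonnegative inputs admit a nonnegative solution, and positive inputs admit a positive one. Put
$$G=\sqrt{uv},\qquad \rho=\log(u/v),\qquad h=v_J/\sqrt{\tau_1\cdots\tau_J},\qquad \varepsilon=10J/M,\qquad \omega=5\sqrt\varepsilon .$$
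We shall always have $\omega\le1/8$.

The equations imply $\tau_ju_{j-1}v_{j-1}=u_jv_j+a_ja_j'$ and $v_J\le u_J$. Hence $h\le G$. If $0\le\rho\le R$, the choice $v_j=\min\{u_{j-1},\tau_jv_{j-1}\}$ gives $a_ja_j'=0$ and, by induction, $1\le u_j/v_j\le\tau_j$. For this choice $G\le(1+1/M)h$.

**Lemma 6.2** *The following statements hold:*

*i) at a point of the central path with $0\le\rho\le R$, we have $G\le(1+\varepsilon)h$;*

*ii) suppose that $x'\in F_j$ has $0\le\rho\le R$ and differs from $z^j$ only in the gadget's own variables and in at most four others; then $G(x')\le(1+\varepsilon)G(z^j)$.*

*Proof* Let $x$ be the central point in i) and $z^j$ in ii). In i), start from $x'=x$. Reset the gadget's own variables in $x'$ so that $G(x')\le(1+1/M)h(x')$. By stationarity of $x$, the sum of $x_i'/x_i$ over the variables allowed to change equals their number, which is at most $M+4J+4$. By symmetry, $h_1=\dots=h_M$ at $x$. Thus $Mh(x')/h(x)\le M+4J+4$, and so $G(x')\le(1+\varepsilon)h(x)$. Both statements follow. ∎

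**Lemma 6.3** *Let $t'<t''$. Suppose that a subinterval of $[0,R]$ of length $D$ lies between $\rho(t')$ and $\rho(t'')$. Then*
$$\int_{t'}^{t''}\kappa\,dt\ge\lfloor D/\omega\rfloor-\log\frac{G(t'')}{G(t')}.$$

*Proof* By continuity, there are $\lfloor D/\omega\rfloor+1$ decreasing times $t_0>t_1>\cdots$ in $[t',t'']$ whose values $\rho_j=\rho(t_j)\in[0,R]$ are spaced $\omega$ apart. The linear function
$$f_j=\tfrac12\big(\exp(-\rho_j/2)\,u+\exp(\rho_j/2)\,v\big)-h=G\cosh\frac{\rho-\rho_j}2-h$$
is nonnegative on the feasible set. At time $t_j$ it is at most $\varepsilon G$, by Lemma 6.2(i). At time $t_{j+1}$ it is at least $\omega^2G/8\ge3\varepsilon G$. By (14),
$$\int_{t_{j+1}}^{t_j}\kappa\,dt\ge1-\log\frac{G(t_j)}{G(t_{j+1})}.$$
On the two end intervals, (14) applied to $u$ and $v$ gives the same inequality without the term $1$. Adding these inequalities proves the lemma. ∎

To control $\bar\chi_A$ we need an arithmetic property of the gadget. Let $\Gamma$ be the product of the numerators and denominators of the $\tau_j$ in lowest terms. Clear denominators in the gadget equations, and let $\Delta$ be the product of the $\ell_1$-norms of the resulting rows. Then $\Delta$ bounds all subdeterminants of these rows, and $\log(\Gamma\Delta)=O(R+\log^2n)$.

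**Lemma 6.4** *Fix some of the gadget's own variables at zero, and let the others be arbitrary real numbers. Then the inputs $(u,v)$ that admit a solution form $\{0\}$, $\mathbb R^2$, a coordinate axis, or a line $u/v=\pm\prod_j\tau_j^{k_j}$ with all $k_j\in\{0,\pm1\}$.*

*Proof* Let $U_j$ be the subspace of pairs $(u_j,v_j)$ that respect the prescribed zeros and extend through the later stages. We show by backward induction that $U_j$ has the stated form with only $\tau_{j+1},\dots,\tau_J$ occurring. This is clear for $j=J$. The set of admissible pairs $(u_{j-1},\tau_jv_{j-1})$ is as follows:

- if only $a_j'$ is fixed at zero, it is $U_j$;
- if only $a_j$ is, it is $U_j$ with its coordinates exchanged;
- if both are, it is the intersection of $U_j$ with the diagonal;
- if neither is, it consists of all pairs whose coordinate sum occurs in $U_j$, so it is $\mathbb R^2$ or the antidiagonal.

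Dividing the second coordinate by $\tau_j$ and imposing any zeros on $u_{j-1}$ and $v_{j-1}$ completes the step. ∎

### 6.3 The two constructions

*Proof of Theorem 2.4* Both constructions will satisfy $\log(2n\bar\chi_A)\le C_0(R+\log^2n)$ for an absolute constant $C_0\ge1$. Let $R$ be the largest power of two not exceeding $L/(2C_0)$. If $C$ is large enough, then $\log(2n\bar\chi_A)\le L$, and the ratios $R/\log^2n$ and $r/J$ exceed any constants we need. Put $m_0=\lfloor r/4\rfloor$.

**First construction.** Let
$$q=\Big\lfloor\min\Big\{\frac r{20J},\frac n{2r}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\frac n{4q}\Big\rfloor,\qquad b_k=\exp(-Rk).$$
Take nonnegative variables satisfying
$$\sum_{i=0}^qw_{ik}+w_k'=b_k\quad(1\le k\le m_0),\qquad z_i=\sum_{k=1}^{m_0}w_{ik}\quad(0\le i\le q).\tag{16}$$
For each $i=1,\dots,q$, attach a gadget with inputs $(u,v)=(z_0,z_i)$. The program has $m_0+q+1+q(3J+1)\le r$ rows and $(q+2)m_0+q+1+q(4J+M)\le n$ columns. Since $M\ge\lfloor r/2\rfloor$, we have $\omega\le1/8$.

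For $k=1,\dots,m_0-1$ in turn, remove $w_{1k},\dots,w_{qk},w_{0k}$ in this order. By (15), each analytic center has $b_k/n\le z_i\le2b_k$, where $k$ is the least index for which $w_{ik}$ is still present.

When $w_{ik}$ is removed for some $i\ge1$, the value of $\rho$ in gadget $i$ therefore passes from at most $\log(2n)<R/4$ to at least $R-\log(2n)>3R/4$. Meanwhile $\log G$ falls by at most $R/2+\log(2n)<R$. By Lemmas 6.1 and 6.3, this removal contributes at least $R/(2\omega)-1-R\ge R/(4\omega)$ to $I$. Different removals occupy time intervals with disjoint interiors. Hence
$$I\ge\frac{q(m_0-1)R}{4\omega}=\Omega\big(rR\sqrt{qn/J}\big)=\Omega\big(\sqrt{nr}\,\min\{r,\sqrt n\}\,R/J\big).\tag{17}$$

To bound $\bar\chi_A$, let $g$ be a circuit, and let $g'$ be its part in the variables of (16). If $g'=0$, then $g$ lies in one gadget and its ratios are at most $\Delta$.

Suppose $g'\ne0$. The zeros of $g$ in gadget $i$ restrict $(z_0,z_i)$ to a subspace described by Lemma 6.4. By minimality of the support, $g'$ is determined up to scale by these restrictions, its own zeros, and the homogeneous form of (16).

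If $g$ has $z_0\ne0$, scale it so that $z_0=\Gamma$. Each restriction is then either void or fixes $z_i$ at an integer of absolute value at most $\Gamma^2$. If $z_0=0$, each restriction is void or reads $z_i=0$, and we scale some nonzero entry of $g'$ to $1$.

The matrix of (16) is totally unimodular, being a bipartite incidence matrix with signed unit columns appended. In both cases $g'$ is therefore integral, with $\|g'\|_\infty\le n\Gamma^2$. By minimality, the columns of a gadget's own variables in the support of $g$ are independent. Cramer's rule places the absolute values of the corresponding entries between $1/\Delta$ and $2n\Gamma^2\Delta$. Now (2) gives $\bar\chi_A\le2n^2\Gamma^2\Delta^2$, as required.

Let $N=\lfloor n/r\rfloor$. If $N<16R$, then $\sqrt{nL}=O(\sqrt r\,L)$, and (17) already proves the theorem. So assume $N\ge16R$.

**Second construction.** Put $\theta=1/\lceil\sqrt{N/R}\,\rceil\le1/4$ and $\mu=8\theta^2$. Define integers by $\alpha_N=1$ and $\alpha_j=\lceil(1+\mu)\alpha_{j+1}\rceil$. Then $\alpha_1\le N(1+\mu)^N\le n\exp(8R)$. Let $b_k=(16n\alpha_1)^{-k}$, and take nonnegative variables satisfying
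$$\sum_{j=1}^Nw_{kj}+w_k'=b_k\quad(1\le k\le m_0),\qquad u=2(Y+\theta Z),\qquad v=Y-\theta Z.$$
Here $Y$ and $Z$ abbreviate $\sum_{k,j}\alpha_jw_{kj}$ and $\sum_{k,j}(-1)^j\alpha_jw_{kj}$. Attach one gadget to $(u,v)$, with $M=\lfloor n/4\rfloor$.

The program has at most $r$ rows and $n$ columns. Since $|Z|\le Y$, we have $0\le\rho\le R$ whenever $Y>0$. Moreover
$$\theta^2/\varepsilon=\Omega(rR/J).\tag{18}$$
The first $m_0$ rows are $0/1$ rows with disjoint supports. After denominators are cleared, every subdeterminant is thus at most the product of the $\ell_1$-norms of the other rows. Proposition 2.1 gives $\log\bar\chi_A=O(R+\log^2n)$.

Remove the variables $w_{kj}$ with $k<m_0$ in lexicographic order. Consider the analytic center at which $w_{kj}$, $k<m_0$, is the first variable still present. We claim that $\alpha_jw_{kj}\ge3Y/4$ there.

By (15), $Y\ge b_k/n$. The variables $w_{k'i}$ with $k'>k$ therefore contribute at most $2\alpha_1b_{k+1}\le Y/8$ to $Y$.

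Next let $i>j$, and transfer the value of $w_{ki}$ continuously to $w_{kj}$. Per unit transferred, $Y$ increases by $\alpha_j-\alpha_i\ge4\theta^2\alpha_j$, and $Z$ changes by at most $2\alpha_j$. Hence $G=\sqrt{2(Y^2-\theta^2Z^2)}$ increases at rate at least $(\alpha_j-\alpha_i)/\sqrt2$. Lemma 6.2(ii) and $G\le\sqrt2\,Y$ give $w_{ki}(\alpha_j-\alpha_i)\le2\varepsilon Y$. Since $\alpha_j-\alpha_i\ge(i-j)\mu\alpha_i$, relation (18) yields
$$\sum_{i>j}\alpha_iw_{ki}\le\frac{2\varepsilon(1+\log n)}{\mu}\,Y\le\frac Y8 .$$
This proves the claim.

It follows that $(-1)^jZ\ge Y/2$, and hence $(-1)^j(\rho-\log2)\ge\theta$. For a fixed $k$, each of the first $N-1$ removals thus carries $\rho$ across the interval $[\log2-\theta/2,\ \log2+\theta/2]$. Over these removals $\log G$ falls in total by at most $\log(3n\alpha_1)=O(R)$. Lemmas 6.1 and 6.3 give
$$I\ge(m_0-1)\big[(N-1)\lfloor\theta/\omega\rfloor-O(R)\big]=\Omega\big(n\sqrt{rR/J}\big),\tag{19}$$
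where we used $N\ge16R$ and (18).

Since $R=\Theta(L)$ and $J=O(\log(nL))$, the larger of (17) and (19) proves the theorem. ∎

## 7 Concluding remarks

The first two terms of Theorem 2.2 are necessary up to logarithmic factors in the range of Theorem 2.4. We have not shown that the third term, $\sqrt n\,r^{3/2}\log n$, is necessary. The worst case therefore remains undetermined when $L<r/\sqrt n$. For $r$ proportional to $n$, the question is whether $I=O(n^{3/2}L)$ holds, up to logarithmic factors, even for well-conditioned matrices.

It would also be of interest to remove the logarithmic gap between Theorems 2.2 and 2.4, and to extend the lower bound to $L$ of order $\log n$.
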